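# Orbiting the Minimum: The Saturation Angle of SGD on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The AutoDrop scheduler of Teng, Wang and Choromanska monitors the angle between the parameter displacements of two consecutive epochs. Its analysis on convex losses postulates that this angle saturates between 90° and 120°, a range derived for single steps on a noisy quadratic. We ask which saturation angles convex losses actually allow. The range 90°–120° is correct for all convex quadratics, and for single steps on all smooth convex losses. For epochs it fails at every condition number $\kappa>1$.

We find the true range up to absolute constants. For an $L$-smooth loss, learning rate $\alpha\le 1/L$ and epochs of $m$ steps, let $T=\alpha Lm\ge1$. The smallest possible angle is of order $\kappa^{-1/4}+T^{-1/3}$, and the largest falls short of 180° by order $\kappa^{-1/2}+T^{-1/2}$. We also construct a strongly convex loss in six dimensions on which plain SGD with additive Gaussian noise orbits the minimizer, turning by approximately any prescribed angle per epoch.

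## 1 Introduction

Learning rate schedules for stochastic gradient descent (SGD) are costly to tune, so it is attractive to let the trajectory decide when the rate should drop. Any such rule needs a picture of SGD after it has stopped making progress. In the usual picture the iterates jitter around the minimizer, and each displacement partly undoes the previous one.

Teng et al. (2021) make this picture quantitative. They call the angle between consecutive epoch displacements the *angular velocity*, and their convex analysis models it by a curve that levels off between 90° and 120°. We call this range the *90°–120° law*. Their evidence for it concerns a diagonal quadratic with epochs of one step. This paper asks whether the law holds in the setting where it is used.

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We allow $\mu=0$, that is, $\kappa=\infty$. SGD is the recursion
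$$x_{t+1}=x_t-\alpha\,\mathcal G(x_t;\xi_t),\qquad \mathbb E\,\mathcal G(x;\xi)=\nabla f(x),\qquad 0<\alpha L\le1,$$
where the $\xi_t$ are i.i.d. and independent of $x_0$. We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. A *stationary run* is a stationary solution with $\|x_0\|<\infty$ and $\|x_1-x_0\|>0$.

**Definition 1.** For epochs of $m$ steps, let $s_i=x_{(i+1)m}-x_{im}$. The *saturation angle* $\omega_m\in[0,\pi]$ of a stationary run is given by
$$\cos\omega_m=\frac{\mathbb E\langle s_0,s_1\rangle}{\mathbb E|s_0|^2}.$$

This is the ratio that Teng et al. compute. By the law of large numbers, it gives the limit of the actual angle for a model made of many independent copies of the run.

We show where the law holds (Theorem 1) and determine what replaces it (Theorems 2 and 3). We then show that assuming additive Gaussian noise does not restore it (Theorem 4).

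Section 2 reviews earlier work and Section 3 treats the cases where the law is true. Section 4 describes a loss on which SGD orbits. Section 5 states the main theorems, Section 6 evaluates them numerically, and Section 7 concludes. The Supplement contains the proofs.

## 2 Related Work

Three groups of results are relevant. *Stationarity diagnostics* based on successive gradients go back to Kesten (1958) and Pflug (1983). Yaida (2019) derives exact stationary relations by averaging observables over one step. Pesme et al. (2020) expand the stationary inner product of successive gradients for small learning rates, on five times differentiable strongly convex losses, and show that its leading term is negative. These results concern $m=1$. For longer lags, Pesme et al. compute the mean squared displacement on quadratics. We know of no earlier bound on $\omega_m$ for $m>1$ on general convex losses. Our first lemma combines Yaida's use of stationarity with comparison to an earlier iterate, as in Shamir and Zhang (2013).

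*Noise-driven circulation* is known to occur when the noise is anisotropic. Examples are the Brownian gyrator (Filliger and Reimann, 2007) and the probability currents of Chaudhari and Soatto (2018). On quadratics such currents never violate the law, by Theorem 1. Damian et al. (2021) observed, and Li et al. (2022) proved in a small-step limit, that noise in auxiliary coordinates can drive SGD around a circle of minimizers. We borrow the idea of auxiliary coordinates. Their losses are non-convex and their noise depends on the position. In Theorem 4 the loss is strongly convex and the noise is additive, so every step is a strict contraction.

*Cycles on convex losses* are known for the heavy-ball method (Lessard et al., 2016). Goujaud et al. (2023) construct such cycles on roots of unity, using convex interpolation. The proof of Theorem 3 adopts that device. Their cycles are sustained by momentum, which we do not use.

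## 3 Motivating Example

Let $V(t)=\|x_t-x_0\|^2$. Expanding squares gives
$$V(2m)=4\cos^2\frac{\omega_m}2\;V(m),\qquad \|s_1-s_0\|^2=4\sin^2\frac{\omega_m}2\;V(m).\tag{1}$$
The law therefore consists of two properties:

- **(P1) No drift:** $\omega_m\ge90^\circ$, or equivalently $V(2m)\le2V(m)$.
- **(P2) No return:** $\omega_m\le120^\circ$, or equivalently $V(2m)\ge V(m)$.

Both hold well beyond the noisy quadratic model.

**Theorem 1.** *Consider any stationary run.*

1. *If $f$ is quadratic, then $90^\circ\le\omega_m\le120^\circ$ for all $m$.*
2. *For every $f$, $-\alpha L/2\le\cos\omega_1\le-\alpha\mu/2$. In particular $90^\circ\le\omega_1\le120^\circ$.*
3. *For every $f$ and $K\ge1$, the geometric mean of $\cos(\omega_m/2)$ over $m=1,2,4,\dots,2^{K-1}$ lies between $\cos60^\circ$ and $\cos45^\circ$.*

So every convex loss obeys the law at one step and on average across scales. A violation at a particular scale requires a non-quadratic loss.

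## 4 Construction

Write $x=(z,u,y)\in\mathbb R^2\times\mathbb R^3\times\mathbb R$. Let $A=\operatorname{diag}(1,2,3)$ and $Pu=(u_1-u_2,\,u_2-u_3)$. Consider
$$f_0(x)=\frac{\gamma\varepsilon^2}{2}\big(|z|^2+y^2\big)+\frac\nu2\,u^\top Au+\frac\Lambda2\big(y-\varepsilon\langle z,Pu\rangle\big)^2,\tag{2}$$
with $\varepsilon\ll\gamma\ll\nu\ll\Lambda$. The Supplement modifies $f_0$ away from the typical trajectory so that it becomes globally smooth and strongly convex. Most of the noise acts on $u$, in the direction $\mathbf 1=(1,1,1)$.

The intuition is as follows. Since $P\mathbf 1=0$, the planar vector $\psi=Pu$ receives almost no direct noise and moves smoothly. Since the coordinates of $u$ relax at different rates, $\psi$ sweeps out area at a nonzero mean rate.

The stiff coordinate $y$ follows $\varepsilon\langle z,\psi\rangle$ with a small lag. This lag exerts a force of about $-\varepsilon^2\psi\dot\psi^\top z$ on $z$. The symmetric part of $\psi\dot\psi^\top$ is a time derivative and averages to zero. The antisymmetric part is the area rate. Hence $z$ feels an almost pure rotation.

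## 5 Theory

### 5.1 The range of the saturation angle

**Theorem 2.** *Let $T=\alpha Lm\ge1$. Every stationary run satisfies*
$$\cos\frac{\omega_m}2\ge\frac12\max\Big\{\kappa^{-1/2},\,\big(T+\tfrac12\big)^{-1/2}\Big\},\qquad \sin\frac{\omega_m}2\ge\frac15\max\big\{\kappa^{-1/4},\,T^{-1/3}\big\}.$$

All four exponents are optimal.

**Theorem 3.** *Fix $0\le\mu<L$ and $0<\alpha\le1/L$.*

1. *For every $m$ with $T\ge1$, one stationary run has $\pi-\omega_m\le C(\kappa^{-1/2}+T^{-1/2})$ and another has $\omega_m\le C(\kappa^{-1/4}+T^{-1/3})$. Here $C$ is an absolute constant.*
2. *Let $\mu>0$ and $r=8\kappa/(\kappa-1)^2$. There are two sequences of stationary runs, indexed by $m\to\infty$, along which respectively*
$$\cos\frac{\omega_m}2\to\frac{\sqrt\kappa}{\kappa+1}\qquad\text{and}\qquad\sin^2\frac{\omega_m}2\to\sqrt{r^2+\tfrac32r}-r.$$
*In particular, (P2) can fail for every $\kappa>1$, and (P1) can fail for every $\kappa\ge18$.*

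Taking extremes over all stationary runs with given $\mu,L,\alpha,m$, we obtain, up to absolute constants,
$$\boxed{\ \inf\omega_m\asymp\kappa^{-1/4}+T^{-1/3},\qquad \pi-\sup\omega_m\asymp\kappa^{-1/2}+T^{-1/2}.\ }$$
If $m$ is also free, the infimum of $\cos(\omega_m/2)$ lies between $1/(2\sqrt\kappa)$ and $\sqrt\kappa/(\kappa+1)$. These differ by a factor of less than two.

### 5.2 Additive Gaussian noise

The noise in Theorem 3 depends on the position. One might hope that the law returns if we keep the noise of the noisy quadratic model and change only the loss. It does not, however small $\alpha L$ is.

**Theorem 4.** *Let $\theta\in(0,\pi)$, $\alpha>0$, $\eta\in(0,1]$ and $\delta>0$. For every sufficiently large $m$ there are a strongly convex $f\in C^\infty(\mathbb R^6)$ with $\alpha L\le\eta$ and a matrix $\Sigma\succ0$ with the following properties.*

*SGD with $\mathcal G(x;\xi)=\nabla f(x)+\xi$, $\xi\sim N(0,\Sigma)$, converges in law from every starting point to a unique stationary run. This run satisfies*
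$$\|x_{km}-R^kZ\|\le(k+1)\,\delta\,\|Z\|\qquad(k\ge0),\tag{3}$$
*where $Z$ is a nonzero centered Gaussian vector in a fixed plane and $R$ is a rotation of that plane by $\theta$. Moreover,*
$$|\omega_m-\theta|\le\delta\qquad\text{and}\qquad\mathbb P\big(|\angle(s_0,s_1)-\theta|>\delta\big)\le\delta.$$

The last inequality concerns the random angle that AutoDrop measures. Combining several orbits gives a more general statement.

**Corollary 1.** *Let $(c_k)$ be the autocorrelation sequence of any real stationary process, and let $K\in\mathbb N$ and $\delta>0$. There are a smooth strongly convex loss, nondegenerate additive Gaussian noise and an epoch length $m$ whose stationary run satisfies, with $\bar x=\mathbb Ex_0$,*
$$\left|\frac{\mathbb E\langle x_{km}-\bar x,\,x_0-\bar x\rangle}{\|x_0-\bar x\|^2}-c_k\right|\le\delta\qquad(0\le k\le K).$$

Thus, without a bound on $\kappa$, strong convexity and Gaussian noise constrain the epoch autocorrelations no further than stationarity does, up to arbitrarily small error.

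## 6 Numerical Values

We ran no training experiments. The table evaluates Theorem 2 and Theorem 3(2) as $m\to\infty$.

| $\kappa$ | Lower bound | Small angle approached | Large angle approached | Upper bound |
|---|---|---|---|---|
| 20 | 10.9° | 88.3° | 155.4° | 167.2° |
| 100 | 7.3° | 63.6° | 168.6° | 174.3° |
| 10,000 | 2.3° | 21.2° | 178.9° | 179.4° |

## 7 Conclusions

Convexity implies the 90°–120° law for steps but not for epochs. Teng et al. report that on a ResNet the angle may stay below 90°. Theorem 4 shows that an acute angle alone is not evidence of non-convexity, momentum or continued progress. Likewise, distance-based diagnostics (Pesme et al., 2020) monitor the log-log slope of the squared displacement. By (1), the stationary slope $\log_2(V(2m)/V(m))$ can approach the ballistic value 2, although it is at most 1 on quadratics.

These results concern the model behind AutoDrop's analysis. The scheduler itself reacts to changes of the angle, and we do not claim that it fails. We have not determined the best constants in Theorem 2, or the optimal dependence on $\kappa$ under additive noise. Momentum and sampling without replacement are outside our setting.

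---

# Supplementary Material

In Sections A and B we write $a=\alpha\mu$, $b=\alpha L$, $g_t=\nabla f(x_t)$ and $\Gamma_c(t)=\sum_{k=0}^{t-1}(1-c)^k$. Let $\mathcal F_t$ be the $\sigma$-field generated by $x_0,\dots,x_t$.

## A Proof for Theorem 1

**Lemma 1.** *Every stationary run satisfies $\Gamma_b(t)\le V(t)/V(1)\le\Gamma_a(t)$. In particular, for $t\ge1$,*
$$V(1)\le V(t)\le V(1)\min\{t,1/a\}.$$

*Proof.* Since $\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=-\alpha g_t$,
$$V(t+1)=V(t)+V(1)-2\alpha\,\mathbb E\langle g_t,x_t-x_0\rangle.$$
The function $f$ grows at most quadratically, so $\mathbb Ef(x_t)=\mathbb Ef(x_0)$ is finite. Hence
$$\mathbb E\langle g_t,x_t-x_0\rangle=\mathbb E\big[f(x_0)-f(x_t)-\langle g_t,x_0-x_t\rangle\big]\in\Big[\frac\mu2V(t),\,\frac L2V(t)\Big].$$
Thus $V(1)+(1-b)V(t)\le V(t+1)\le V(1)+(1-a)V(t)$. Induction from $V(0)=0$ proves the lemma. ∎

*Proof for Theorem 1.* For part 1, let $H$ be the Hessian and $\bar x=\mathbb Ex_0$. Stationarity gives $\nabla f(\bar x)=\mathbb Eg_0=0$. Therefore $\mathbb E[x_t-\bar x\mid x_0]=(I-\alpha H)^t(x_0-\bar x)$.

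Let $\lambda_i\in[0,1]$ be the eigenvalues of $I-\alpha H$, and let $v_i$ be the variances of $x_0$ along corresponding orthonormal eigenvectors. Then $V(t)=2\sum_iv_i(1-\lambda_i^t)$. Since $1-\lambda^{2m}=(1+\lambda^m)(1-\lambda^m)$, we get $V(m)\le V(2m)\le2V(m)$.

For part 2, Lemma 1 and (1) give $2+2\cos\omega_1=V(2)/V(1)\in[2-b,\,2-a]$.

For part 3, they give $\prod_{k=0}^{K-1}4\cos^2(\omega_{2^k}/2)=V(2^K)/V(1)\in[1,2^K]$. ∎

## B Proof for Theorem 2

We first show that recent noise cannot be predicted.

**Lemma 2.** *Let $n=\lceil1/(2b)\rceil$. If $X$ is square integrable and $\mathcal F_t$-measurable, then $\|x_{t+n}-X\|^2\ge V(1)/(10b)$.*

*Proof.* The vectors $\zeta_k=x_{k+1}-x_k+\alpha g_k$ are martingale differences, with $\sigma^2:=\|\zeta_k\|^2=V(1)-\alpha^2\|g_0\|^2$. Smoothness gives
$$0=\mathbb E[f(x_1)-f(x_0)]\le-\alpha\|g_0\|^2+\tfrac L2V(1).$$
Hence $\sigma^2\ge(1-b/2)V(1)\ge V(1)/2$.

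Let $\hat x_k$ be the result of $k$ exact gradient steps from $x_t$. The map $x\mapsto x-\alpha\nabla f(x)$ is nonexpansive, so $\|x_{t+k}-\hat x_k\|^2\le k\sigma^2$ by induction. Now decompose
$$x_{t+n}-X=\Big[\hat x_n-X+\sum_{k<n}\zeta_{t+k}\Big]-\alpha\sum_{k<n}\big(g_{t+k}-\nabla f(\hat x_k)\big).$$
By orthogonality, the bracket has norm at least $\sigma\sqrt n$. The last term has norm at most
$$b\sigma\sum_{k<n}\sqrt k\le b\sigma(n-1)\sqrt{n/2}\le\frac{\sigma\sqrt n}{2\sqrt2}.$$
Since $(1-\frac1{2\sqrt2})^2>\frac25$, we obtain $\|x_{t+n}-X\|^2\ge nV(1)/5\ge V(1)/(10b)$. ∎

*Proof for Theorem 2.* By (1) and Lemma 1, $4\cos^2(\omega_m/2)\ge\Gamma_b(2m)/\Gamma_a(m)$. The first claim follows from the two estimates
$$\Gamma_b(2m)\ge\frac{1-(1-a)^m}b=\frac{\Gamma_a(m)}\kappa,\qquad \Gamma_b(2m)\ge\frac{1-e^{-2T}}b\ge\frac{2m}{1+2T}\ge\frac{\Gamma_a(m)}{T+1/2}.$$

For the second claim, put $S=2\sin(\omega_m/2)$. We may assume $S\le1$. Since $T\ge1$ we have $n\le m$, so $2x_m-x_0$ is $\mathcal F_{2m-n}$-measurable. Lemma 2 gives
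$$S^2V(m)=\|x_{2m}-2x_m+x_0\|^2\ge\frac{V(1)}{10b}.\tag{4}$$
In particular $S>0$.

A small angle forces the direction of motion to persist over many epochs. Indeed, the triangle inequality gives $\|s_i-s_j\|^2\le(i-j)^2S^2V(m)$. Therefore
$$V(km)=\sum_{0\le i,j<k}\Big(V(m)-\tfrac12\|s_i-s_j\|^2\Big)\ge k^2V(m)\Big(1-\frac{S^2(k^2-1)}{12}\Big).$$
Take $k=\lceil2/S\rceil$. Then $S^2(k^2-1)\le4+4S\le8$, so $V(km)\ge k^2V(m)/3$. Lemma 1 at time $km$ now yields
$$V(m)\le3V(1)\min\Big\{\frac{mS}2,\ \frac{S^2}{4a}\Big\}.$$
Substituting into (4) gives $S^3\ge1/(15T)$ and $S^4\ge2/(15\kappa)$. Hence $S\ge\frac25\max\{T^{-1/3},\kappa^{-1/4}\}$. ∎

## C Proof for Theorem 3

We use the following case of the extension theorem of Wells (1973). Let $\ell>0$, and suppose that finitely many pairs $(p_i,G_i)\in\mathbb R^d\times\mathbb R^d$ satisfy
$$\tfrac12\langle G_i+G_j,\,p_i-p_j\rangle+\frac\ell4|p_i-p_j|^2-\frac1{4\ell}|G_i-G_j|^2\ge0\quad\text{for all }i,j.\tag{5}$$
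Then some $F:\mathbb R^d\to\mathbb R$ with $\ell$-Lipschitz gradient has $F(p_i)=0$ and $\nabla F(p_i)=G_i$ for all $i$.

**The loss.** Let $h=(L+\mu)/2$ and $\ell=(L-\mu)/2$, so that $h^2-\ell^2=\mu L$. For an integer $N\ge3$ put
$$\varphi=\frac{2\pi}N,\qquad\rho^2=\frac{2\mu L}{\ell^2}+\frac{2h\varphi}\ell.$$
Work in the real space $\mathbb C\times\mathbb R^N$, and let $e_j$ be the standard basis of $\mathbb R^N$. For $j\in\mathbb Z/N$ define
$$z_j=e^{\mathrm ij\varphi},\qquad p_{j,\pm}=(z_j,\pm\rho e_j),\qquad G_{j,\pm}=-h\,(z_{j+1},0).$$

We check (5). For two points with the same $j$, the first and third terms vanish. For $j\ne k$,
$$\tfrac12\big|\langle z_{j+1}+z_{k+1},\,z_j-z_k\rangle\big|=\big|\sin\varphi\,\sin((k-j)\varphi)\big|\le\varphi.$$
With $w=|z_j-z_k|\le2$, the left side of (5) is therefore at least
$$-h\varphi+\frac\ell4(w^2+2\rho^2)-\frac{h^2w^2}{4\ell}\ \ge\ -h\varphi+\frac{\ell\rho^2}2-\frac{\mu L}\ell=0.$$
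So $F$ exists. The function $f=F+\frac h2|x|^2$ is $\mu$-strongly convex and $L$-smooth, and
$$\nabla f(p_{j,\pm})=h\big(p_{j,\pm}-(z_{j+1},0)\big).$$

**The run.** From $p_{j,\pm}$, move to each of $p_{j+1,+}$ and $p_{j+1,-}$ with probability $\alpha h/2$. Otherwise stay. The mean step is exactly $-\alpha\nabla f(p_{j,\pm})$, so this defines an unbiased stochastic gradient. At all other points use the exact gradient. The uniform law on the $2N$ points is stationary.

The number $K_t$ of moves in $t$ steps is binomial with parameters $t$ and $\alpha h$. Each move draws a fresh sign, so
$$\tfrac12V(t)=1-\mathbb E\cos(\varphi K_t)+\rho^2\big(1-(1-\alpha h)^t\big).\tag{6}$$
Let $n=\alpha hm\in[T/2,T]$ and $\tau=n\varphi$, and let $z(t)$ be the complex coordinate of $x_t$. Since $K_m$ has mean $n$ and variance at most $n$,
$$\|z(t+m)-e^{\mathrm i\tau}z(t)\|\le\varphi\sqrt n=\tau/\sqrt n.\tag{7}$$

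**Part 1.** If $\kappa<2$ or $T<128$, any run works for a suitable $C$. Otherwise $n\ge64$ and $\rho^2\le32/\kappa+6\varphi$.

For a large angle take $N=\lceil2n\rceil$. Then $\varphi\le\pi/n$ and $0\le\pi-\tau\le\pi/(2n)$. By (7),
$$\|z(t+m)+z(t)\|\le4/\sqrt n\le\tfrac12.$$
Thus $\|s_0\|\ge\frac32$ and $\|s_0+s_1\|\le8/\sqrt n+2\rho$. By (1), $\cos(\omega_m/2)=O(\kappa^{-1/2}+T^{-1/2})$. Finally, $\pi-\omega_m\le\pi\cos(\omega_m/2)$.

For a small angle let $\lambda=\max\{\kappa^{-1/4},T^{-1/3}\}$ and $N=\lceil2\pi n/\lambda\rceil$. Then
$$\lambda/2\le\tau\le\lambda,\qquad 1/n\le2\lambda^3,\qquad\varphi\le2\lambda^4,\qquad\rho^2\le44\lambda^4.$$
Using (7) at $t=0$ and $t=m$,
$$\|s_1-s_0\|\le|e^{\mathrm i\tau}-1|^2+\frac{4\tau}{\sqrt n}+4\rho\le34\lambda^2,\qquad \|s_0\|\ge\frac{2\tau}\pi-\frac\tau{\sqrt n}\ge\frac\lambda4.$$
By (1), $\omega_m\le\pi\sin(\omega_m/2)=O(\lambda)$.

**Part 2.** Fix $\tau_0\in(0,\pi]$, take $N=\lceil2\pi n/\tau_0\rceil$, and let $m\to\infty$. Then $\rho^2\to r$, and $\varphi K_{km}\to k\tau_0$ in probability for $k=1,2$. With $v=1-\cos\tau_0$, equations (1) and (6) give
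$$4\cos^2\frac{\omega_m}2\to\frac{4v-2v^2+r}{v+r},\qquad 4\sin^2\frac{\omega_m}2\to\frac{2v^2+3r}{v+r}.$$

At $v=2$, the first limit is $r/(2+r)=4\kappa/(\kappa+1)^2<1$. So (P2) fails for large $m$.

The value $v=\sqrt{r^2+3r/2}-r$ lies in $(0,\frac34)$ and solves $2v^2+4rv=3r$. There the second limit equals $4v$. We have $v<\frac12$ exactly when $r<\frac12$, which holds for $\kappa\ge18$. In that case (P1) fails for large $m$. ∎

## D Proof for Theorem 4

We build an explicit stationary process that almost solves the SGD recursion. Strong convexity then shows that SGD stays close to it.

It suffices to treat $\alpha=1$, since for general $\alpha$ we can divide the loss and the noise by $\alpha$. Put $\Lambda=\eta/3$, and let $A$ and $P$ be as in Section 4. Let $\beta_t\in\mathbb R$, $\zeta_t\in\mathbb R^2$ and $\zeta'_t\in\mathbb R^6$, for $t\in\mathbb Z$, be independent standard Gaussians. Each stable recursion below denotes its stationary solution.

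### D.1 The mean force is almost a rotation

For $0<\nu\le\Lambda/5$ define
$$U_{t+1}=(I-\nu A)U_t+\sqrt\nu\,\beta_t\mathbf 1,\qquad\psi_t=PU_t,\qquad Y_{t+1}=(1-\Lambda)Y_t+\Lambda\psi_t,$$
$$\Delta_t=Y_{t+1}-Y_t=\Lambda(\psi_t-Y_t),\qquad B_t=\psi_t\Delta_t^\top,\qquad J=\mathbb EB_t.$$
The covariance $C_\nu$ of $U_t$ has entries $1/(i+j-\nu ij)$. Since $P\mathbf 1=0$, we have $\psi_{t+1}-\psi_t=-\nu PAU_t$. Hence
$$\Delta_t=-\nu\sum_{k\ge0}\Lambda(1-\Lambda)^kPAU_{t-k-1},\qquad \frac J\nu=-\sum_{k\ge0}\Lambda(1-\Lambda)^kP(I-\nu A)^{k+1}C_\nu AP^\top.$$
By dominated convergence, $J/\nu\to-PC_0AP^\top$ as $\nu\to0$.

The entries of $C_0A$ are $j/(i+j)=\frac12+\Omega_{ij}$, where $\Omega_{ij}=\frac{j-i}{2(i+j)}$. The matrix $P$ annihilates the constant part. The remaining matrix $P\Omega P^\top$ is antisymmetric, and its upper right entry is
$$\Omega_{12}-\Omega_{13}+\Omega_{23}=\tfrac16-\tfrac14+\tfrac1{10}=\tfrac1{60}.$$
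Therefore
$$J=\frac\nu{60}Q+o(\nu),\qquad Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Set
$$\gamma=\nu^2+2\Big|J-\frac\nu{60}Q\Big|,\qquad M=\gamma I+J,\qquad\tau=\frac{60\,\theta}\nu,\qquad R=e^{-\theta Q}.$$
Then $M+M^\top\succeq\gamma I$, and $\tau M\to\theta Q$ as $\nu\to0$. Given $\delta'>0$, fix $\nu$ so small that
$$|e^{-\tau M}-R|<\delta'^2/2.\tag{8}$$
Finally put $\varepsilon=\sqrt{\tau/m}$. From now on $m\to\infty$, and constants may depend on $\Lambda$, $\nu$ and $\theta$.

### D.2 The loss is strongly convex

Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, with $\chi(v)=v$ on $[-1,1]$, and constant on $[2,\infty)$. Let $\chi_c(v)=c\,\chi(v/c)$, applied coordinatewise to vectors. With $c_1=\varepsilon^{-3/4}$, $c_2=\varepsilon^{-1/8}$ and $c_3=\varepsilon^{1/2}$, define
$$q(x)=y-\varepsilon\big\langle\chi_{c_1}(z),\,\chi_{c_2}(Pu)\big\rangle,\qquad f(x)=\tfrac12x^\top Dx+\Lambda\int_0^{q(x)}\chi_{c_3}(v)\,dv,$$
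where $D=\operatorname{diag}(\gamma\varepsilon^2I_2,\ \nu A,\ \gamma\varepsilon^2)$. This $f$ equals the polynomial $f_0$ of (2) on the open set
$$\mathcal O=\big\{|z|<c_1,\ |Pu|<c_2,\ |y-\varepsilon\langle z,Pu\rangle|<c_3\big\}.$$

Its Hessian is
$$\nabla^2f=D+\Lambda\chi_{c_3}'(q)\,\nabla q\nabla q^\top+E,\qquad E=\Lambda\chi_{c_3}(q)\,\nabla^2q.$$
Uniformly in $x$, the nonzero blocks of $E$ satisfy
$$E_{zz}=O(c_3\varepsilon c_2/c_1)=O(\varepsilon^{17/8}),\quad E_{zu}=O(c_3\varepsilon)=O(\varepsilon^{3/2}),\quad E_{uu}=O(c_3\varepsilon c_1/c_2)=O(\varepsilon^{7/8}).$$
So $D^{-1/2}ED^{-1/2}\to0$ uniformly. Also $\nabla q=(O(\varepsilon c_2),O(\varepsilon c_1),1)$, so eventually $|\nabla q|^2\le2$. For small $\varepsilon$ we conclude that everywhere
$$\tfrac12\gamma\varepsilon^2I\ \preceq\ \tfrac12D\ \preceq\ \nabla^2f\ \preceq\ \tfrac32D+2\Lambda I\ \preceq\ \eta I.\tag{9}$$

We run
$$x_{t+1}=x_t-\nabla f(x_t)+n_t,\qquad n_t=\big(\varepsilon^{3/4}\zeta_t,\ \sqrt\nu\,\beta_t\mathbf 1,\ 0\big)+\varepsilon^2\zeta'_t.$$
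The noise is i.i.d. Gaussian with positive definite covariance. By (9), each step is a strict contraction. Iterating from the infinite past gives a square integrable stationary solution. Any other solution with the same noise converges to it geometrically. This proves existence, uniqueness and convergence.

### D.3 An approximate solution

In this subsection, $X=O(\varepsilon^s)$ means $(\mathbb E|X|^p)^{1/p}\le C_p\varepsilon^s$ for every finite $p\ge1$. By Hölder's inequality, such bounds multiply. The variables $U_t$, $\psi_t$, $Y_t$ and $B_t$ are $O(1)$. Define
$$Z_{t+1}=(I-\varepsilon^2M)Z_t+\varepsilon^{3/4}\zeta_t,\qquad W_{t+1}=(1-\varepsilon)W_t+\varepsilon(B_t-J).$$

For small $\varepsilon$, the squared singular values of $I-\varepsilon^2M$ lie in $[1-2|M|\varepsilon^2,\ 1-\gamma\varepsilon^2/2]$. Since $Z_t$ is Gaussian, it follows that
$$\|Z_t\|\asymp\varepsilon^{-1/4},\qquad Z_t=O(\varepsilon^{-1/4}),\qquad Z_{t+1}-Z_t=O(\varepsilon^{3/4}).\tag{10}$$

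The entries of $B_t$ are quadratic in the stable Gaussian autoregression $(U_t,Y_t)$, which does not depend on $\varepsilon$. By Wick's formula their autocovariances are absolutely summable. Hence
$$W_t=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k(B_{t-1-k}-J)$$
satisfies $\|W_t\|^2\le C\varepsilon$. On the closed span of Gaussian polynomials of degree at most two, all $L^p$ norms with $p<\infty$ are equivalent (Janson, 1997, Chapter 5). So $W_t=O(\varepsilon^{1/2})$.

Let $\tilde x_t=(\tilde z_t,U_t,\tilde y_t)$, where
$$\tilde z_t=Z_t-\varepsilon W_tZ_t,\qquad\tilde y_{t+1}=(1-\Lambda)\tilde y_t+\Lambda\varepsilon\langle Z_t,\psi_t\rangle.$$

**Lemma 3.** *The defect $d_t=\tilde x_{t+1}-\tilde x_t+\nabla f(\tilde x_t)-n_t$ has $z$- and $y$-components $O(\varepsilon^2)$, and $u$-component $O(\varepsilon^{3/2})$.*

*Proof.* We have $\tilde z_t=Z_t+O(\varepsilon^{5/4})$. By (10), $Z_{t-1-k}-Z_t=(k+1)\,O(\varepsilon^{3/4})$ uniformly in $k$. Therefore
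$$\tilde y_t=\varepsilon\sum_{k\ge0}\Lambda(1-\Lambda)^k\langle Z_{t-1-k},\psi_{t-1-k}\rangle=\varepsilon\langle Z_t,Y_t\rangle+O(\varepsilon^{7/4}).$$
So the residual $\tilde q_t=\tilde y_t-\varepsilon\langle\tilde z_t,\psi_t\rangle$ satisfies
$$\Lambda\tilde q_t=-\varepsilon\langle\Delta_t,Z_t\rangle+O(\varepsilon^{7/4})=O(\varepsilon^{3/4}).\tag{11}$$

Each of $\tilde z_t/c_1$, $\psi_t/c_2$ and $\tilde q_t/c_3$ is thus $O(\varepsilon^{1/8})$. By Markov's inequality, $\mathbb P(\tilde x_t\notin\mathcal O)$ decays faster than every power of $\varepsilon$. Both $|\nabla f(x)|$ and $|\nabla f_0(x)|$ are at most $C(1+|x|^3)$. Hence $\nabla f(\tilde x_t)=\nabla f_0(\tilde x_t)+O(\varepsilon^2)$.

We may therefore compute with $f_0$. We may also discard the noise $\varepsilon^2\zeta'_t$, which is $O(\varepsilon^2)$.

*The $z$-component.* By (11),
$$\nabla_zf_0(\tilde x_t)=\gamma\varepsilon^2\tilde z_t-\varepsilon\Lambda\tilde q_t\psi_t=\varepsilon^2(\gamma I+B_t)Z_t+O(\varepsilon^{11/4}).$$
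The definitions of $Z_t$ and $W_t$ give
$$\begin{aligned}\tilde z_{t+1}-\tilde z_t-\varepsilon^{3/4}\zeta_t&=-\varepsilon^2MZ_t-\varepsilon^2(B_t-J-W_t)Z_t-\varepsilon W_{t+1}(Z_{t+1}-Z_t)\\&=-\varepsilon^2(\gamma I+B_t)Z_t+O(\varepsilon^{9/4}).\end{aligned}$$
The leading terms cancel when the two displays are added.

*The $u$-component.* After using the recursion for $U_t$, what remains is $-\varepsilon\Lambda\tilde q_tP^\top\tilde z_t=O(\varepsilon^{3/2})$.

*The $y$-component.* What remains is $\gamma\varepsilon^2\tilde y_t+\Lambda\varepsilon\langle Z_t-\tilde z_t,\psi_t\rangle=O(\varepsilon^{9/4})$. ∎

### D.4 SGD follows the approximate solution

The difference $e_t=\tilde x_t-x_t$ is stationary and square integrable. It satisfies $e_{t+1}=(I-H_t)e_t+d_t$, where $H_t$ is the average of $\nabla^2f$ on the segment from $x_t$ to $\tilde x_t$. By (9), $D/2\preceq H_t\preceq I$.

For scalars $e,d$ and $0<h\le1$, convexity of the square gives $((1-h)e+d)^2\le(1-h)e^2+d^2/h$. Applying this in an eigenbasis of $H_t$,
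$$|e_{t+1}|^2\le e_t^\top(I-H_t)e_t+d_t^\top H_t^{-1}d_t\le\big(1-\tfrac12\gamma\varepsilon^2\big)|e_t|^2+2\,d_t^\top D^{-1}d_t.$$
By Lemma 3,
$$\mathbb E\,d_t^\top D^{-1}d_t\le C\big(\varepsilon^4/\varepsilon^2+\varepsilon^3\big)\le C'\varepsilon^2.$$
Taking expectations and using stationarity shows that $\|e_t\|$ is bounded as $\varepsilon\to0$.

Identify $Z_t$ with $(Z_t,0,0)$. Then $\|\tilde x_t-Z_t\|$ is bounded too, while $\|Z_0\|\to\infty$ by (10). For large $m$, therefore,
$$\|x_t-Z_t\|\le\delta'\|Z_0\|.\tag{12}$$

Next, $\mathbb E[Z_m\mid Z_0]=\Pi Z_0$, where $\Pi=(I-\tau M/m)^m\to e^{-\tau M}$. By (8), for large $m$,
$$\|Z_m-RZ_0\|^2=2\,\mathbb E\langle(R-\Pi)Z_0,\,RZ_0\rangle\le\delta'^2\|Z_0\|^2.$$
Iterating gives $\|Z_{km}-R^kZ_0\|\le k\delta'\|Z_0\|$. Together with (12), this proves (3) with $Z=Z_0$ and with $\delta'$ in place of $\delta$.

### D.5 The angles

Rescale so that $\|Z\|=1$. By (3), $s_0$ and $s_1$ are within $5\delta'$ in $L^2$ of $(R-I)Z$ and $R(R-I)Z$, respectively. These two vectors have length $2\sin(\theta/2)|Z|$ and make the angle $\theta$. Hence $\omega_m\to\theta$ as $\delta'\to0$.

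Some coordinate of the planar Gaussian $Z$ has variance at least $\frac12$, so $\mathbb P(|Z|\le c)\le2c$ for all $c>0$. By this bound and Chebyshev's inequality, with probability at least $1-2\delta'^{1/4}-50\delta'$ we have $|Z|>\delta'^{1/4}$ and both errors are at most $\delta'^{1/2}$. On that event $\angle(s_0,s_1)\to\theta$ uniformly as $\delta'\to0$. Choosing $\delta'\le\delta$ small enough completes the proof. ∎

## E Proof for Corollary 1

By Herglotz's theorem, $c_k=\int_{[0,\pi]}\cos(k\theta)\,d\lambda(\theta)$ for a probability measure $\lambda$. Choose finitely many $\theta_j\in(0,\pi)$ and weights $w_j>0$ summing to one, such that
$$\Big|c_k-\sum_jw_j\cos k\theta_j\Big|\le\delta/2\qquad(0\le k\le K).$$

Apply Theorem 4 to each $\theta_j$, with accuracy $\delta'$ and with common $\alpha$, $\eta$ and $m$. Replacing $f_j(x)$ by $c^2f_j(x/c)$ and multiplying its noise by $c$ multiplies the run by $c$ and preserves the Hessian bounds. So we can arrange that $\|Z^{(j)}\|^2=w_j$.

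Run these problems independently side by side. This is SGD on a smooth strongly convex loss with nondegenerate additive Gaussian noise. It satisfies (3) with accuracy $\delta'$, with $Z=(Z^{(j)})_j$ and $R=\bigoplus_jR_j$. Here
$$\|Z\|=1,\qquad|\bar x|\le\delta',\qquad\mathbb E\langle R^kZ,Z\rangle=\sum_jw_j\cos k\theta_j.$$
Taking $\delta'$ small in terms of $\delta$ and $K$ proves the claim. ∎
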